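# The η-Proximal Method for Potential Variational-Like Inequalities in $R^d$: Convergence for Locally Lipschitz Kernels and a Three-Dimensional Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the η-proximal iteration for a mixed variational-like inequality in $R^d$ whose operator is a Lipschitz η-subgradient of a function. As usual, the kernel η is skew and strongly monotone, $\|\eta(x,y)\|\le\delta\|x-y\|$, and the η-proximal mapping is defined everywhere. The step size lies below an explicit bound and the relative errors tend to zero. If η is also locally Lipschitz in the ordinary sense, we prove that every bounded sequence of iterates has finite length and converges to a solution. The iterates are bounded whenever the solution set is nonempty and bounded. No contraction condition, convexity or uniqueness is needed. Without the extra regularity of η, bounded iterates still converge if $d\le2$. For each $d\ge3$ we construct a kernel and a coercive $C^1$ function for which the exact η-proximal point algorithm has bounded divergent orbits at every step size.

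**Keywords** mixed variational-like inequalities; η-proximal mappings; perturbed algorithms; finite length; self-contracted curves.

**MR(2020) Subject Classification** 47J20; 47J25; 49J40; 90C26

## 1. Introduction

A variational-like inequality is obtained from a variational inequality by writing a kernel $\eta(y,x)$ in place of $y-x$. Lee, Ansari and Yao [2] and Ding and Luo [3] introduced the η-proximal mapping $J_\rho^\varphi=(I+\rho\partial_\eta\varphi)^{-1}$ to solve such problems, and many algorithms have since been built on it; see [1, 4] and the survey [5].

The general estimate available for $J_\rho^\varphi$ is a Lipschitz bound with a constant $\tau\ge1$. Fang [1] compensates for this factor by hypotheses that make the whole iteration a strict contraction. These hypotheses force the solution to be unique, and they exclude even the basic iteration $x_{n+1}=J_\rho^\varphi(x_n)$. The classical proximal point algorithm needs no such restriction [6]. It is therefore natural to ask whether the η-proximal method converges without it. The classical proof does not apply, because the solution set may be nonconvex and a step may increase the distance to a solution.

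The closest earlier results are the following. Bounded self-contracted curves have finite length in Euclidean spaces [7, 8], in compact subsets of Riemannian manifolds [9] and in finite-dimensional normed spaces [10]. This gives finite length for the convex proximal and proximal-gradient methods [8, 11], but it requires the distances to later iterates to decrease. Daniilidis, Deville and Durand-Cartagena [12] studied continuous curves with a weaker cone property. They proved finite length for bounded planar curves, and built a curve in $R^3$ that has infinite length, although it converges. Attouch, Bolte and Svaiter [13] obtain finite length for nonconvex descent methods from a Kurdyka–Łojasiewicz inequality. Recent work on monotone pairs [14, 15] corresponds to kernels $v(x)-v(y)$ and uses a different resolvent, adapted to $v$.

We answer the question for finite-dimensional problems that have a potential (Assumption 2.1), with the step sizes and errors of Algorithm 3.1.

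(a) If η is locally Lipschitz, or more generally regular on bounded sets (Definition 2.2), bounded iterates converge to a solution and have finite length, in every dimension (Theorem 4.2).

(b) If η has only the properties assumed in [1, 2], convergence of all bounded iterates is guaranteed exactly when $d\le2$ (Theorems 4.3 and 4.4).

Result (a) rests on a length estimate, Theorem 4.1, which involves neither convex sets nor a decreasing distance. The counterexample in (b) takes from [12] the idea of helices on thinner and thinner cylinders. The new task is to realize such a motion by an everywhere defined η-proximal mapping. For this we adapt the idea of constructing a convex function from its level sets, which goes back to de Finetti and Fenchel and was used for counterexamples by Bolte and Pauwels [16].

## 2. Preliminaries

Throughout, $H=R^d$ with the Euclidean inner product and norm. Let $\eta:H\times H\to H$ and $B:H\to H$ be mappings, and let $\varphi:H\to R\cup\{+\infty\}$ be proper. We look for $x\in\operatorname{dom}\varphi$ such that
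$$\langle B(x),\eta(y,x)\rangle+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in H.\tag{2.1}$$
The solution set is denoted by $\mathrm{Sol}$. This is problem (2.1) of [1] with $g=I$ and $B=T-A$.

**Special cases**

(I) For $\eta(x,y)=x-y$, (2.1) is a mixed variational inequality.

(II) For $B=0$, (2.1) asks for a minimizer of φ.

**Definition 2.1** *The kernel η is admissible, with constants $\sigma,\delta>0$, if for all $x,y\in H$*
$$\eta(x,y)=-\eta(y,x),\qquad\langle\eta(x,y),x-y\rangle\ge\sigma\|x-y\|^2,\qquad\|\eta(x,y)\|\le\delta\|x-y\|.$$
*We put $\tau=\delta/\sigma\ge1$.*

The last inequality is called Lipschitz continuity in [1, 2]. It does not imply that η is continuous off the diagonal.

**Definition 2.2** *Let $m:[0,\infty)\to[0,\infty]$ be nondecreasing, with $m(t)\to0$ as $t\to0$. The kernel η is regular on $X\subset H$, with modulus $m$, if*
$$\|\eta(y,x')-\eta(y,x)\|\le m\Big(\frac{\|x'-x\|}{\|y-x\|}\Big)\|y-x\|,\quad\forall x,x',y\in X,\ y\ne x.$$

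A kernel that is locally Lipschitz on $H\times H$ is regular on every bounded set, with a linear modulus. This includes all $C^1$ kernels.

**Definition 2.3** ([2]) *For $x\in\operatorname{dom}\varphi$, the η-subdifferential is*
$$\partial_\eta\varphi(x)=\{u:\langle u,\eta(y,x)\rangle\le\varphi(y)-\varphi(x),\ \forall y\in H\}.$$
*It is empty for other $x$.*

**Assumption 2.1**

(i) η is admissible.

(ii) The range of $I+\rho\partial_\eta\varphi$ is $H$ for some $\rho>0$.

(iii) $B$ is μ-Lipschitz, $\mu\ge0$, and there is $f:H\to R$ with $B(x)\in\partial_\eta f(x)$ for all $x$.

Conditions (i) and (ii) are those of [1, Theorem 4.1]. Condition (iii) holds for $B=0$, and for the Lipschitz gradient of a function that is invex with respect to η. We call $\Phi=f+\varphi$ the potential. The Lipschitz bound in the next lemma is due to [2].

**Lemma 2.1** *Under (i) and (ii), $J_a^\varphi=(I+a\partial_\eta\varphi)^{-1}$ is everywhere defined, single-valued and τ-Lipschitz for every $a>0$.*

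**Proof** If $u\in\partial_\eta\varphi(x)$ and $v\in\partial_\eta\varphi(y)$, then $\langle u-v,\eta(x,y)\rangle\ge0$. Hence $\sigma\|x-y\|^2\le\langle x+au-y-av,\eta(x,y)\rangle$, and
$$\|x-y\|\le\tau\|(x+au)-(y+av)\|.\tag{2.2}$$
It remains to prove surjectivity. The map $Q(p)=J_\rho^\varphi p+\frac a\rho(p-J_\rho^\varphi p)$ is continuous and takes values in the range of $I+a\partial_\eta\varphi$. By (2.2), $\|J_\rho^\varphi p-J_\rho^\varphi q\|\le\tau\|Qp-Qq\|$, and therefore $\|p-q\|\le C\|Qp-Qq\|$. So $Q$ is injective and has closed range. Its range is open by invariance of domain, hence equals $H$. □

**Lemma 2.2** *Under Assumption 2.1, $\partial_\eta\Phi=B+\partial_\eta\varphi$ and $\mathrm{Sol}=\operatorname{argmin}\Phi$. If $\mathrm{Sol}$ is nonempty and bounded, all sublevel sets of Φ are bounded.*

**Proof** Clearly $B+\partial_\eta\varphi\subset\partial_\eta\Phi$. If $a\mu\tau<1$ and $p\in H$, the contraction $x\mapsto J_a^\varphi(p-aBx)$ has a fixed point $x$, and $p\in x+a(Bx+\partial_\eta\varphi(x))$. Thus Lemma 2.1 applies to Φ. Since $J_a:=J_a^\Phi$ is single-valued, the inclusion is an equality. Consequently $\mathrm{Sol}=\{x:0\in\partial_\eta\Phi(x)\}=\operatorname{argmin}\Phi$.

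Now let $z\in\mathrm{Sol}$, normalize $\Phi(z)=0$, and suppose that $\mathrm{Sol}$ lies in the open ball of radius $R_0$ about $z$. Testing $p-J_ap\in a\partial_\eta\Phi(J_ap)$ at $p$ and at $z$ gives
$$\sigma\|p-J_ap\|^2\le a\Phi(p),\qquad a\Phi(J_ap)\le\delta\|p-J_ap\|\,\|J_ap-z\|.\tag{2.3}$$
There is $c>0$ with $\Phi\ge c$ on the sphere $\|y-z\|=R_0$. Otherwise the first inequality and compactness would give a fixed point of $J_1$, that is, a solution, on this sphere.

Let $t>0$, $\Phi(x)\le t$ and $D=\|x-z\|\ge2R_0$. For $a=\sigma D^2/(4t)$ we have $\|J_ax-x\|\le D/2$, so $\|J_ax-z\|\ge R_0$. As $J_az=z$, some $p\in[z,x]$ satisfies $\|J_ap-z\|=R_0$. By (2.3), $c\le2\delta DR_0/a=8\tau R_0t/D$. This bounds $D$. □

**Definition 2.4** *Let $\kappa\ge0$. A finite or infinite sequence $(x_i)$, with steps $d_i=x_i-x_{i-1}$, is a κ-chain for η if*
$$\langle d_i,\eta(x_j,x_i)\rangle\ge-\kappa\|d_i\|\,\|x_j-x_i\|,\quad 1\le i\le j.\tag{2.4}$$

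Consecutive pieces of a chain are chains, and zero steps may be deleted.

**Lemma 2.3** *Let η be admissible and let $(x_i)$ be a κ-chain with $\kappa\le\sigma/2$. For $j\ge i$:*

*(a) $\|d_i\|\le4\tau\|x_j-x_{i-1}\|$.*

*(b) If $d_i\ne0$ and $x_j\ne x_i$, the angle between $-d_i$ and $x_j-x_i$ is at least $1/(2\tau)$.*

**Proof** We may assume $x_j\ne x_i$. Substituting $d_i=(x_i-x_j)+(x_j-x_{i-1})$ on the left of (2.4) gives $\|x_j-x_i\|\le\tau\|x_j-x_{i-1}\|+\|d_i\|/2$. The triangle inequality yields (a).

Let $v,u$ be the unit vectors along $d_i$ and $x_j-x_i$. Then $\langle u+v,\eta(x_j,x_i)\rangle\ge(\sigma-\kappa)\|x_j-x_i\|$. Hence $\|u+v\|\ge1/(2\tau)$, which gives (b). □

The rest of this section is used only for the counterexample. Smooth means $C^\infty$.

**Definition 2.5** *Let $K\subset R^3$ be a compact connected region bounded by a connected smooth surface Σ with outer unit normal ν, and let $0<c\le1$. A smooth unit vector field $\mathbf n$ on Σ is $c$-spreading if $\langle\mathbf n,\nu\rangle\ge c$ and every tangent vector $v\ne0$ satisfies*
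$$D\mathbf n\,v\ne0,\qquad\|v+aD\mathbf n\,v+b\mathbf n\|\ge c\|v\|,\quad\forall a\ge0,\ b\in R.\tag{2.5}$$

**Lemma 2.4** *A $c$-spreading field is injective. Moreover, for $y\in\Sigma$ and $a,b\ge0$,*
$$\|y+b\mathbf n(y)-x\|\ge c\|y-x\|,\quad\forall x\in K,\tag{2.6}$$
$$\|y+b\mathbf n(y)-x-a\mathbf n(x)\|\ge c\|y-x\|,\quad\forall x\in\Sigma.\tag{2.7}$$

**Proof** The map $\mathbf n:\Sigma\to S^2$ is a local diffeomorphism of a compact connected surface. It is therefore a covering of $S^2$, and so is injective.

Glue $\Sigma\times[0,\infty)$ to $K$ along Σ. On the resulting space let $P$ be the identity on $K$, and let $P(x,a)=x+a\mathbf n(x)$. By (2.5), and because $\mathbf n$ points outwards, $P$ is a local homeomorphism into $R^3$. It is proper, hence a covering, hence a homeomorphism.

Define $\pi:R^3\to K$ by $\pi|_K=I$ and $\pi(x+a\mathbf n(x))=x$. This map is continuous and is smooth up to Σ from either side. By (2.5), $\|D\pi\|\le1/c$. Thus π is $(1/c)$-Lipschitz, which gives both inequalities. □

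**Lemma 2.5** *Let $\psi:R^3\to[-\infty,\infty)$ be continuous and tend to $+\infty$ at infinity. Suppose that $0\in Z:=\{\psi=-\infty\}$ and that ψ is smooth with $\nabla\psi\ne0$ off $Z$. Suppose that $K_t=\{\psi\le t\}$ and $\Sigma_t=\{\psi=t\}$ are connected for all $t\in R$. Let $\mathbf n$ be a smooth unit field off $Z$ that is $c$-spreading on every $\Sigma_t$, with $c$ independent of $t$.*

*Then there exist an admissible kernel η, a coercive $C^1$ function $\varphi\ge0$ vanishing exactly on $Z$, and a continuous field $U$ such that:*

*(a) $U(x)\in\partial_\eta\varphi(x)$ for all $x$, and $I+\rho U$ is surjective for every $\rho>0$.*

*(b) $U=0$ on $Z$, $U$ is a positive multiple of $\mathbf n$ off $Z$, and $\|U\|\le e^{3\psi}$ where $\psi\le-1$.*

**Proof** Put $V=\|\nabla\psi\|\mathbf n$. For $x\ne y$ with $\psi(x)\le\psi(y)$ write $r=\|y-x\|$ and $u=(y-x)/r$. Call a vector ζ *allowed* for this pair if
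$$\|\zeta\|\le3r,\qquad\langle\zeta,y-x\rangle\ge c^2r^2/4.$$
If $y\notin Z$, then $\|u+\mathbf n(y)\|\ge c$ by (2.6). So $\zeta^*=r(u+\mathbf n(y))$ satisfies
$$\|\zeta^*\|\le2r,\qquad\langle\zeta^*,u\rangle=\langle\zeta^*,\mathbf n(y)\rangle\ge c^2r/2.\tag{2.8}$$

*Step 1.* We claim that each compact interval $I\subset R$ has a constant $\Lambda_I>0$ with the following property. If $x\ne y$, $\psi(x),\psi(y)\in I$ and $s=\psi(y)-\psi(x)\ge0$, then some allowed ζ satisfies
$$\langle V(y),\zeta\rangle\ge\frac{s}{1+\Lambda_Is},\qquad\langle V(x),\zeta\rangle\le s(1+\Lambda_Is).\tag{2.9}$$
Suppose instead that a pair $(x_k,y_k)$, with associated quantities $r_k,u_k,s_k$, fails for $\Lambda_I=k$. Along a subsequence, $x_k\to x$, $y_k\to y$ and $u_k\to u$. In each of three cases we obtain a contradiction for large $k$.

*Case 1: $\psi(x)<\psi(y)$.* The two bounds in (2.9) tend to $0$ and $+\infty$. By (2.8), the vector $\zeta^*$ of the limit pair works for large $k$.

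*Case 2: $\psi(x)=\psi(y)$ and $x\ne y$.* By (2.7), the convex set $\{u+b\mathbf n(y)-a\mathbf n(x):a,b\ge0\}$ has distance at least $c$ from $0$. Separation gives a unit vector $\zeta_0$ with
$$\langle\zeta_0,u\rangle\ge c,\qquad\langle\zeta_0,\mathbf n(x)\rangle\le0\le\langle\zeta_0,\mathbf n(y)\rangle.$$
Add a small positive multiple of $\mathbf n(y)-\mathbf n(x)\ne0$ to obtain $\zeta_1$ for which the last two inequalities are strict. Since $s_k\to0$, the vector $\|y-x\|\zeta_1$ works for large $k$.

*Case 3: $x=y$.* Here $s_k/r_k\to\langle\nabla\psi(x),u\rangle\ge0$. We first choose $\zeta_1$ with
$$\|\zeta_1\|\le2,\qquad\langle\zeta_1,u\rangle\ge c/2,\qquad\langle V(x),\zeta_1\rangle=\langle\nabla\psi(x),u\rangle.$$
If $\langle\nabla\psi(x),u\rangle>0$, take the image of $u$ under the rotation of least angle that carries $\nu(x)$ to $\mathbf n(x)$. If $u$ is tangent to the level surface, (2.5) and separation give a unit vector $\zeta_0\perp\mathbf n(x)$ with $\langle\zeta_0,u\rangle\ge c$ and $\langle\zeta_0,D\mathbf n\,u\rangle\ge0$. We then add a small positive multiple of the nonzero vector $D\mathbf n\,u\perp\mathbf n(x)$, so that also $\langle\zeta_1,D\mathbf n\,u\rangle>0$.

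There are $\theta_k\to0$ such that $\zeta^k=r_k(\zeta_1+\theta_k\mathbf n(x))$ satisfies $\langle V(y_k),\zeta^k\rangle=s_k$. This vector is allowed for large $k$, and
$$\langle V(x_k),\zeta^k\rangle=s_k-r_k^2\big(\langle DV(x)u,\zeta_1\rangle+o(1)\big).$$
If $\langle\nabla\psi(x),u\rangle>0$, then $r_k=O(s_k)$, so the right side is eventually at most $s_k+ks_k^2$. If $u$ is tangent, then $\langle DV(x)u,\zeta_1\rangle=\|\nabla\psi(x)\|\langle D\mathbf n\,u,\zeta_1\rangle>0$, so it is eventually less than $s_k$. The claim follows.

*Step 2.* Put
$$M(t)=\max_{\Sigma_t}\|\nabla\psi\|,\qquad p(t)=\tfrac12c^2\operatorname{dist}(\Sigma_t,K_{t-1})\min_{\Sigma_t}\|\nabla\psi\|.$$
Both $M$ and $1/p$ are locally bounded. We can therefore choose a smooth $\lambda:R\to[1,\infty)$ such that $\lambda\ge2\Lambda_{[j,j+2]}$ on $[j,j+2]$ for every integer $j$, and such that $\lambda_*(t)=\min_{[t-1,t+1]}\lambda$ satisfies
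$$\frac2{\lambda_*(t)}\le p(t),\qquad e^{\lambda_*(t)/4}\ge\max\{8M(t),\operatorname{diam}K_t\},\qquad e^{-\lambda_*(t)}M(t)\le e^{3t}.\tag{2.10}$$
Define χ by $\chi'(t)=\exp\int_0^t\lambda$ and $\chi(-\infty)=0$. Put $\varphi=\chi\circ\psi$, and let $U=\chi'(\psi)V$ off $Z$ and $U=0$ on $Z$.

For $t\le-1$ we have $\chi'(t)\le e^{-\lambda_*(t)}$, so (b) holds and $U$ is continuous. The function φ is continuous and coercive, and $\|\nabla\varphi\|=\|U\|$ off $Z$. Integration from a nearest point of $Z$ gives $\varphi=o(\operatorname{dist}(\cdot,Z))$ near $Z$. Thus $\varphi\in C^1$.

*Step 3.* We show that each pair $x\ne y$, with $t'=\psi(x)\le t=\psi(y)$, has an allowed ζ such that
$$\langle U(x),\zeta\rangle\le\varphi(y)-\varphi(x)\le\langle U(y),\zeta\rangle.\tag{2.11}$$
If both points lie in $Z$, take $\zeta=y-x$.

If $s=t-t'\le1$, then $[t',t]\subset I=[j,j+2]$ for some integer $j$. With $\Lambda=\Lambda_I$,
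$$\frac{\chi(t)-\chi(t')}{\chi'(t)}\le\frac{1-e^{-2\Lambda s}}{2\Lambda}\le\frac s{1+\Lambda s},\qquad\frac{\chi(t)-\chi(t')}{\chi'(t')}\ge\frac{e^{2\Lambda s}-1}{2\Lambda}\ge s(1+\Lambda s).$$
So (2.9) implies (2.11).

If $t'<t-1$, take $\zeta^*$. By (2.8) and (2.10),
$$\chi(t)/\chi'(t)\le1/\lambda_*(t)+e^{-\lambda_*(t)}\le p(t)\le\langle V(y),\zeta^*\rangle.$$
This gives the right inequality in (2.11). The left one is trivial if $x\in Z$. Otherwise it follows from
$$\frac{\chi(t)-\chi(t')}{\chi'(t')}\ge\frac{\chi'(t-\frac14)}{4\chi'(t')}\ge\tfrac14e^{\lambda_*(t')/4}e^{\lambda_*(t)/4}\ge2M(t')\operatorname{diam}K_t\ge\langle V(x),\zeta^*\rangle.$$

Make one such choice for each unordered pair, and set $\eta(y,x)=\zeta$, $\eta(x,y)=-\zeta$ and $\eta(x,x)=0$. This kernel is admissible with $\sigma=c^2/4$ and $\delta=3$. By (2.11), $U(x)\in\partial_\eta\varphi(x)$ everywhere.

Finally, (2.6) with $x=0$ gives $\|y+aU(y)\|\ge c\|y\|$ for all $a\ge0$. On a large sphere, the homotopy $I+aU$, $0\le a\le\rho$, therefore avoids any prescribed point. Homotopy invariance of the Brouwer degree shows that $I+\rho U$ is surjective. □

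## 3. Algorithms

By Definition 2.3, the solutions of (2.1) are the fixed points of $J_\rho^\varphi(I-\rho B)$; compare [1, Lemma 2.4]. This leads to the following method.

**Algorithm 3.1** Choose $x_0\in H$ and $\rho>0$ with $\rho\mu\tau<1$. Compute
$$x_{n+1}=J_\rho^\varphi(x_n-\rho B(x_n)+e_n),\tag{3.1}$$
where the errors satisfy $\|e_n\|\le\kappa_n\|x_{n+1}-x_n\|$ and $\kappa_n\to0$.

This is a relative error criterion of the type used in [6], without summability of $(\kappa_n)$. For $B=0$ and $e_n=0$ it becomes the η-proximal point algorithm.

**Algorithm 3.2** Choose $x_0\in H$ and any $\rho>0$. Compute $x_{n+1}=J_\rho^\varphi(x_n)$.

**Example 3.1** On $R^2$ let $h(\xi_1,\xi_2)=(\xi_1,\xi_2+\frac12\sin\xi_1)$ and $\eta(x,y)=h(x)-h(y)$. This kernel is admissible and Lipschitz. Let $\varphi=q\circ h$, where $q$ is the distance to $[-\pi,\pi]\times\{0\}$, and let $B=0$. Then $\partial_\eta\varphi=\partial q\circ h$. The range condition holds because $h^{-1}+\rho\partial q$ is maximal monotone and strongly monotone.

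The solution set is an arc of a sine curve. The fixed point set of a quasi-nonexpansive mapping is convex, so $J_\rho^\varphi$ is not even quasi-nonexpansive.

The next lemma absorbs the forward step into a change of variables.

**Lemma 3.1** *Let Assumption 2.1 hold and let $(x_n)$ be generated by Algorithm 3.1. Then $G=I-\rho B$ is a bi-Lipschitz bijection of $H$, and $\tilde\eta(Gy,Gx)=\eta(y,x)$ defines an admissible kernel. This kernel is regular on bounded sets if η is.*

*For each $\kappa>0$, a tail of $(Gx_n)$ is a κ-chain for $\tilde\eta$. If all $e_n=0$, the whole sequence is a $0$-chain. If $\mathrm{Sol}$ is nonempty and bounded, then $(x_n)$ is bounded.*

**Proof** Since $\rho\mu<1$, the map $G$ is bijective and multiplies distances by factors in $[1-\rho\mu,1+\rho\mu]$. Moreover,
$$\langle\eta(y,x),Gy-Gx\rangle\ge\sigma_1\|y-x\|^2,\qquad\sigma_1=\sigma-\rho\mu\delta>0.$$
The assertions about $\tilde\eta$ follow. By (3.1),
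$$Gx_n-Gx_{n+1}+e_n\in\rho\,\partial_\eta\Phi(x_{n+1}).\tag{3.2}$$
Testing at $x_n$ gives
$$\rho\big(\Phi(x_n)-\Phi(x_{n+1})\big)\ge(\sigma_1-\kappa_n\delta)\|x_{n+1}-x_n\|^2.$$
Hence $\Phi(x_n)$ is eventually nonincreasing, and Lemma 2.2 gives the last assertion. For large $n$ and $j\ge n+1$, testing (3.2) at $x_j$ gives
$$\langle Gx_{n+1}-Gx_n,\eta(x_j,x_{n+1})\rangle\ge-\frac{\kappa_n\delta}{(1-\rho\mu)^2}\|Gx_{n+1}-Gx_n\|\,\|Gx_j-Gx_{n+1}\|.$$
Without errors this holds for all $n$, with $\kappa_n=0$. □

## 4. Main results

We begin with the length estimate.

**Theorem 4.1** *Given $d,\sigma,\delta$ and a modulus $m$, there are $\kappa_0>0$ and $C<\infty$ with the following property. Let η be an admissible kernel on $R^d$ with constants $\sigma,\delta$. Let $x_0,\dots,x_N$ be a $\kappa_0$-chain for η, and let η be regular on $\{x_0,\dots,x_N\}$ with modulus $m$. Then*
$$\sum_{i=1}^N\|x_i-x_{i-1}\|\le C\operatorname{diam}\{x_0,\dots,x_N\}.$$

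**Proof** All chains in this proof have nonzero steps and come with kernels having the given $\sigma,\delta,m$. These data and the tolerance κ are unchanged by the substitution $x\mapsto(x-\bar x)/\lambda$, provided that the kernel is replaced by $\lambda^{-1}\eta(\bar x+\lambda y,\bar x+\lambda x)$.

For a subspace $E$ with orthogonal projection $P_E$, put
$$\ell(a,b)=\sum_{a<i\le b}\|d_i\|,\qquad\ell_E(a,b)=\sum_{a<i\le b}\|P_Ed_i\|,\qquad D(a,b)=\operatorname{diam}\{x_a,\dots,x_b\}.$$
Call $E$ *negligible* if there is a sequence of finite $\kappa_k$-chains, with $\kappa_k\to0$, along which
$$\varepsilon_k:=\frac{D(0,N)+\ell_E(0,N)}{\ell(0,N)}\to0.$$
If the theorem is false, then $\{0\}$ is negligible. The whole space is not. It is thus enough to show that every negligible subspace $E$ is strictly contained in another one. We often omit the index $k$ and pass to subsequences without comment.

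*Step 1. A long piece that is almost orthogonal to $E$.* Assume $\varepsilon\le1/4$ and put $M=\varepsilon^{-1/2}\ge2$. Let $b$ maximize $2\varepsilon\ell(0,i)-\ell_E(0,i)$ over $i$. Comparison with $i=N$ gives $\ell(0,b)\ge\ell(0,N)/2\ge MD(0,b)$. Comparison with earlier indices gives
$$\ell_E(i,b)\le2\varepsilon\ell(i,b),\quad i\le b.$$
Let $a<b$ be the largest index with $\ell(a,b)\ge MD(a,b)$. Normalize so that $x_a=0$ and $D(a,b)=1$. Then
$$\ell(i,b)<MD(i,b),\quad a<i<b.\tag{4.1}$$
Every step between $a$ and $b$ has length at most 1. Consequently
$$M\le\ell(a,b)\le M+1,\qquad\ell_E(a,b)\le2\varepsilon(M+1)\to0.\tag{4.2}$$

*Step 2. A block that is almost revisited.* Starting at $a$, cut off $\lfloor M/4\rfloor$ consecutive blocks, each of length between 1 and 2. Adjacent blocks share an endpoint. Since $M\to\infty$, the unit ball can be covered by fewer than $\lfloor M/4\rfloor$ sets of diameter $o(1)$. For each of these sets, discard the last block that has a vertex in it, if there is one.

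Some block remains. Fix it, and let $c$ be its final index. Each vertex of this block lies within $o(1)$ of a vertex $x_j$ with $c\le j\le b$. By Lemma 2.3(a), the largest step in the block tends to zero.

Also $\ell(c,b)\ge M/2$, so (4.1) gives $D(c,b)>1/2$. Hence there is a vertex $z_k\in\{x_c,\dots,x_b\}$ with
$$1/4\le\|z_k-x_c\|\le1.\tag{4.3}$$

*Step 3. The diameter of the block tends to zero.* Parametrize its polygon by arc length, and extend it by a constant to a map $\gamma_k$ on $[0,2]$. We may assume that $\gamma_k$ converges uniformly to a 1-Lipschitz map γ.

Suppose that γ is not constant. Then $v=\gamma'(t)$ exists and is nonzero for some $t\in(0,2)$. Fix $s<t$ so close to $t$ that $u=\gamma(s)-\gamma(t)$ is nonzero and
$$\Big\|\frac u{\|u\|}+\frac v{\|v\|}\Big\|\le\frac\sigma{2\delta}.$$
By Step 2, there are vertices $q_k$ of the block with $q_k\to\gamma(t)$, and vertices $y_k\in\{x_c,\dots,x_b\}$ with $y_k\to\gamma(s)$. We may assume that $\xi_k=\eta_k(y_k,q_k)\to\xi$. Then $\langle\xi,u\rangle\ge\sigma\|u\|^2$ and $\|\xi\|\le\delta\|u\|$, so
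$$\langle\xi,v\rangle\le-\tfrac12\sigma\|u\|\,\|v\|<0.\tag{4.4}$$

Fix a small $h>0$. For large $k$, each step traversed during $[t,t+h]$ ends within $2h$ of $q_k$. Regularity and (2.4), with $x_j=y_k$, give
$$\langle\gamma_k',\xi_k\rangle\ge-\kappa_k-m(4h/\|u\|)\quad\text{a.e. on }[t,t+h].$$
Integrate, let $k\to\infty$, divide by $h$, and let $h\to0$. We get $\langle v,\xi\rangle\ge0$, contrary to (4.4). So γ is constant, and the diameter of the block tends to zero.

*Step 4. A new negligible direction.* We may assume that $z_k-x_c\to w$ and $\eta_k(z_k,x_c)\to\zeta$. By (4.2) and (4.3), $w\perp E$ and $w\ne0$. Since $\langle\zeta,w\rangle\ge\sigma\|w\|^2>0$, we have $\zeta\notin E$.

By Step 3, (4.3) and regularity, $\eta_k(z_k,x_i)\to\zeta$ uniformly over the vertices of the block. By (2.4), its steps satisfy $\langle d_i,\zeta\rangle\ge-\theta_k\|d_i\|$ with $0\le\theta_k\to0$. Summing over the block,
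$$\sum|\langle d_i,\zeta\rangle|\le\Big\langle\sum d_i,\zeta\Big\rangle+4\theta_k\to0.$$
For $E'=E+R\zeta$ there is a constant $C'$ with $\|P_{E'}x\|\le C'(\|P_Ex\|+|\langle x,\zeta\rangle|)$. The selected blocks thus have length at least 1, while their diameters and their values of $\ell_{E'}$ tend to zero. So $E'$ is negligible. □

**Theorem 4.2** *Let Assumption 2.1 hold in $R^d$, and let η be regular on each bounded set; for instance, let η be locally Lipschitz. Let $(x_n)$ be generated by Algorithm 3.1. Suppose that $(x_n)$ is bounded, as is the case whenever $\mathrm{Sol}$ is nonempty and bounded. Then*
$$\sum_{n=0}^\infty\|x_{n+1}-x_n\|<\infty,$$
*and $(x_n)$ converges to a solution of (2.1).*

*If all $e_n=0$, the sum is at most $C\operatorname{diam}\{x_n:n\ge0\}$. Here $C$ depends only on $d,\sigma,\delta,\rho\mu$ and the modulus of η on the set of iterates.*

**Proof** By Lemma 3.1, $\tilde\eta$ is regular on the bounded set $\{Gx_n\}$. Take $\kappa_0$ from Theorem 4.1 for this kernel. A tail of $(Gx_n)$ is a $\kappa_0$-chain, and so is the whole sequence if there are no errors. Applying Theorem 4.1 to its finite pieces and returning by $G^{-1}$ gives the length assertions.

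Thus $x_n\to x^*$ and $e_n\to0$. Passing to the limit in (3.1) gives $x^*=J_\rho^\varphi(x^*-\rho Bx^*)$, so $x^*\in\mathrm{Sol}$. □

In the plane, a separation argument replaces regularity.

**Theorem 4.3** *Let $d\le2$ and let Assumption 2.1 hold. Then every bounded sequence generated by Algorithm 3.1 converges to a solution of (2.1). In particular, all its sequences converge if $\mathrm{Sol}$ is nonempty and bounded.*

**Proof** By Lemma 3.1 and the end of the preceding proof, it suffices to show that a bounded infinite κ-chain $(x_i)$ with $\kappa\le\sigma/2$ and nonzero steps converges. We use only the conclusions of Lemma 2.3, so we may regard the chain as lying in the plane.

Applying Lemma 2.3(a) along convergent subsequences of $(x_{i-1})$ shows that $d_i\to0$. The cluster set Ω is therefore compact and connected. Suppose that it has more than one point. Then it is infinite, and the polygon through the $x_i$ has infinite length.

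Put $\alpha=1/(2\tau)$. By Lemma 2.3(b), Ω misses the open cone with apex $x_i$, axis $-d_i$ and half-angle α. This remains true if the apex is moved to any point of $[x_{i-1},x_i]$. The original cone contains $x_{i-1}$, so no vertex lies in Ω.

*Claim.* Let $a,p,b\in\Omega$ be distinct, and suppose that $p-a$ and $b-p$ make angles less than $\alpha/2$ with a unit vector $e$. Let $e^\perp$ be a unit vector perpendicular to $e$. Then there is a disc about $p$ such that, along any subarc of the polygon inside it, the unit tangent $v$ satisfies either $\langle v,e^\perp\rangle\ge\sin(\alpha/2)$ throughout, or $\langle v,e^\perp\rangle\le-\sin(\alpha/2)$ throughout.

To prove this, choose the disc so that $x-a$ and $b-x$ make angles less than $\alpha/2$ with $e$ for all its points $x$. At such a point of the polygon, $-v$ makes angles at least α with $a-x$ and $b-x$. It therefore makes angles greater than $\alpha/2$ with $\pm e$.

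Suppose that $\langle v,e^\perp\rangle$ changes sign at a vertex $x_i$ in the disc. Then the two rays from $x_i$ in the directions $-d_i$ and $-d_{i+1}$ together separate $a$ from $b$. Both rays miss Ω, which contradicts connectedness. The claim is proved.

A triple as in the claim exists. Indeed, take $a\in\Omega$ and points $q_n\in\Omega\setminus\{a\}$ with $q_n\to a$ and $(q_n-a)/\|q_n-a\|\to e$. Put $b=q_n$ and $p=q_{n'}$, with $n$ large and $n'$ much larger.

Let $P$ be the arc length parametrization of the polygon, and choose $t_k\to\infty$ with $P(t_k)\to p$. For a small $r>0$, a subsequence of the maps $P(t_k+\cdot)$ converges uniformly on $[0,r]$ to a Lipschitz curve γ in Ω. By the claim, γ is not constant. Choose $t\in(0,r)$ at which $v=\gamma'(t)$ exists and is nonzero.

For small $h$, the claim applies to the triple $\gamma(t-h),\gamma(t),\gamma(t+h)$, now with $e=v/\|v\|$. Passing to the limit in $k$ gives
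$$|\langle\gamma(t+s)-\gamma(t),e^\perp\rangle|\ge s\sin(\alpha/2)$$
for all small $s>0$. Hence $0=|\langle v,e^\perp\rangle|\ge\sin(\alpha/2)$, a contradiction. □

The last theorem shows that the regularity in Theorem 4.2 cannot be dropped, and that the dimension in Theorem 4.3 cannot be raised.

**Theorem 4.4** *For every $d\ge3$ there exist an admissible kernel η and a coercive $C^1$ function φ on $R^d$ with the following properties.*

*(a) The range of $I+\rho\partial_\eta\varphi$ is $R^d$ for all $\rho>0$, and $\operatorname{argmin}\varphi$ is a segment.*

*(b) There is a nonempty open set of starting points from which, for every $\rho>0$, Algorithm 3.2 generates a bounded sequence that does not converge.*

**Proof** It suffices to treat $d=3$. In further variables $x'$ we add $\|x'\|^2/2$ to φ and use the kernel $x'-y'$. Write points of $R^3$ as $(w,z)$ with $w=re^{i\theta}\in\mathbb C$, and let $Z=\{0\}\times[-2,2]$.

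*Step 1. The level surfaces.* Fix smooth functions as follows:

- $h:R\to[0,\infty)$ is convex and vanishes exactly on $[-2,2]$;
- $\beta:R\to R$ has compact support in $(-2,2)$, and $\beta(z)=z$ on $[-1,1]$;
- $s:(0,\infty)\to[-1,1]$ satisfies $s(r)=\sin(\log r)$ for $r\le1/2$ and $s(r)=0$ for $r\ge1$.

Let $F_u$ be the flow of $\dot r=s(r)$. It fixes all $r\ge1$ and the points $e^{-j\pi}$, $j\ge0$, and preserves the intervals between these points. Hence it is complete, and $e^{-\pi}\le F_u(r)/r\le e^\pi$. Off $Z$ put
$$\omega(w,z)=F_{-\beta(z)}\Big(\sqrt{r^2+h(z)^2}\Big),\qquad\psi=\log\omega,$$
and let $\psi=-\infty$ on $Z$.

The surface $\{\omega=t\}$ consists of the tube
$$r=\mathcal R(z):=F_{\beta(z)}(t),\quad|z|\le2,$$
and two convex caps $r^2+h(z)^2=t^2$. Thus ψ satisfies the hypotheses of Lemma 2.5. On the tube, $\mathcal R'=\beta's(\mathcal R)$. Since $rs'(r)$ is bounded and $s$ vanishes on $[1,\infty)$, the quantities $\mathcal R'$, $\mathcal R\mathcal R'$ and $\mathcal R\mathcal R''$ are bounded independently of $t$.

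For $j\ge1$ let
$$I_j=[a_j,b_j]=[e^{-j\pi-5\pi/6},\,e^{-j\pi-\pi/6}].$$
On $I_j$ we have $(-1)^{j+1}s\ge1/2$. The set $T_j=\{F_u(r):r\in I_j,\ |u|\le1\}$ is a compact subset of $(e^{-(j+1)\pi},e^{-j\pi})$. So there is a smooth $k:(0,\infty)\to[-1,1]$ with $k=(-1)^j$ on $T_j$.

*Step 2. The vector field.* Choose a smooth $\vartheta:R\to(-3,3)$ with $\vartheta'>0$ and $\vartheta(z)=z$ on $[-2,2]$. Choose a smooth $\Gamma:R\to[0,\pi/2]$ equal to $0$ on $(-\infty,1/8]$ and to $\pi/2$ on $[1/4,\infty)$. For $\varepsilon>0$, to be fixed below, put
$$Y=\varepsilon\big(\vartheta(z)+k(\omega)\big),\qquad\gamma=\Gamma\big(-(z+k(\omega))\beta'(z)s(r)\big),$$
$$\mathbf N=\begin{cases}(e^{i(\theta+\gamma)},\,Y),&|z|\le2,\\ \nu+Ye_3,&|z|\ge2,\end{cases}$$
where $\nu=\nabla\omega/\|\nabla\omega\|$. Near $|z|=2$ the field equals $\nu+Ye_3$ on both sides, so it is smooth off $Z$.

On each tube, $\gamma=\Gamma(-(z+k(t))\mathcal R')$ depends only on $z$. By Step 1,
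$$W:=e^{-i\gamma}(\mathcal R'-i\mathcal R\gamma')$$
satisfies $|W|\le C_1$, with $C_1\ge1$ independent of $t$ and ε. Fix $\varepsilon=1/(8C_1)$. Then $|Y|\le1/2$ and $|YW|\le1/2$.

We check that $\mathbf n=\mathbf N/\|\mathbf N\|$ is $c$-spreading on all level surfaces, with one constant $c$. Since $1/2\le\|\mathbf N\|\le2$, it suffices to prove three things: a uniform positive lower bound for $\langle\mathbf N,\nu\rangle$; that $D\mathbf N\,v$ is not a multiple of $\mathbf N$ for tangent $v\ne0$; and a uniform bound
$$\|v\|\le C\|X\|,\qquad X:=v+aD\mathbf N\,v+b\mathbf N,\quad a\ge0,\ b\in R.\tag{4.5}$$

*The tube.* An outer normal is $(e^{i\theta},-\mathcal R')$. Its product with $\mathbf N$ is $\Delta=\cos\gamma-Y\mathcal R'$. If $\gamma=0$, then $\Delta\ge1/2$. If $\gamma\ne0$, then $-Y\mathcal R'\ge\varepsilon/8$ by the choice of Γ. In both cases $\Delta\ge\varepsilon/8$.

Use $\alpha=\theta+\gamma$ and $z$ as coordinates. For a tangent vector $v$ let $p=\mathcal R\,d\alpha(v)$ and $q=dz(v)$. Then
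$$v=\big(e^{i\alpha}(ie^{-i\gamma}p+Wq),\,q\big),\qquad D\mathbf N\,v=(ie^{i\alpha}p/\mathcal R,\,\varepsilon q).$$
The second vector is a multiple of $\mathbf N$ only if $p=q=0$. Writing $X=(e^{i\alpha}(X_1+iX_2),X_3)$, we find
$$\begin{pmatrix}X_2\\X_3-YX_1\end{pmatrix}=\begin{pmatrix}\cos\gamma+a/\mathcal R&\operatorname{Im}W\\-Y\sin\gamma&1+a\varepsilon-Y\operatorname{Re}W\end{pmatrix}\begin{pmatrix}p\\q\end{pmatrix}.$$
For $a=0$ the determinant is $\cos\gamma-Y\operatorname{Re}(e^{i\gamma}W)=\Delta$. For $a\ge0$ it is therefore at least $\varepsilon/8+a/(2\mathcal R)$.

If $t<1$, then $\mathcal R<1$, and the entries are bounded by a constant times $1+a/\mathcal R$. If $t\ge1$, then $\gamma=0$ and $W=0$, and the matrix is diagonal with diagonal entries at least 1. In both cases its inverse is uniformly bounded, which proves (4.5).

*The caps.* Here $\langle\mathbf N,\nu\rangle\ge1/2$. Away from the poles write $\nu=\nu_re_r+\nu_3e_3$ in the cylindrical frame, so that $\nu_r>0$. The vectors $e_\theta$ and $\mathbf t=-\nu_3e_r+\nu_re_3$ form an orthonormal tangent basis, and
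$$D\mathbf N\,e_\theta=(\nu_r/r)e_\theta,\qquad D\mathbf N\,\mathbf t=k_1\mathbf t+\varepsilon\vartheta'\nu_re_3,$$
where the meridian curvature $k_1$ is nonnegative. The vector $\mathbf N^\perp=\mathbf t-Ye_r$ is orthogonal to $\mathbf N$ and $e_\theta$, and
$$\langle\mathbf t,\mathbf N^\perp\rangle=1+Y\nu_3\ge\tfrac12,\qquad\langle D\mathbf N\,\mathbf t,\mathbf N^\perp\rangle=k_1(1+Y\nu_3)+\varepsilon\vartheta'\nu_r^2>0.$$
For $v=pe_\theta+q\mathbf t\ne0$, it follows that $D\mathbf N\,v$ is not a multiple of $\mathbf N$. Also $|\langle X,e_\theta\rangle|\ge|p|$ and $|\langle X,\mathbf N^\perp\rangle|\ge|q|/2$, which gives (4.5).

At a pole, $\mathbf N$ is vertical and $D\mathbf N\,v=v/|hh'|$ for horizontal $v$. So the same conclusions hold there.

Lemma 2.5 now provides η, φ and $U$. Part (a) follows. By Lemma 2.1, $J_\rho^\varphi=(I+\rho U)^{-1}$.

*Step 3. The orbits.* Fix $\rho>0$, and take $x_0$ with $r_0>0$ and $|z_0|<1$. Write $x_n=(w_n,z_n)$ and $r_n=|w_n|$. The iteration reads $x_n=x_{n+1}+\rho U(x_{n+1})$.

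The field $U$ is vertical on the axis, and the vertical component of $\mathbf N$ has the sign of $z$ when $|z|>1$. By induction, $r_n>0$ and $|z_n|\le1$ for all $n$. Write $\rho U(x_{n+1})=\lambda_n\mathbf N(x_{n+1})$ with $\lambda_n>0$. With γ and $k$ evaluated at $x_{n+1}$,
$$r_n^2=r_{n+1}^2+2\lambda_nr_{n+1}\cos\gamma+\lambda_n^2,\qquad z_n-z_{n+1}=\varepsilon\lambda_n(z_{n+1}+k).\tag{4.6}$$
So $(r_n)$ decreases and the orbit is bounded.

Suppose that it converges. Its limit is a zero of $U$, so $r_n\to0$ and $z_n\to z^*$. By Lemma 2.5(b), for large $n$,
$$\lambda_n\le\rho e^{3\pi}r_{n+1}^3.\tag{4.7}$$
In particular, $r_n/r_{n+1}\to1$.

Take $j$ large, of a parity for which $(-1)^jz^*\ge0$. Since $b_j>8a_j$, the indices $n$ with $r_{n+1}\in I_j$ form a nonempty interval $n_1\le n\le n_2$, and $r_{n_1}>b_j$ and $r_{n_2+1}\le2a_j$. For these indices $(-1)^jz_{n+1}\ge-1/2$ and $k=(-1)^j$. Thus the argument of Γ is
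$$\big(1+(-1)^jz_{n+1}\big)\,|s(r_{n+1})|\ge1/4,$$
and $\gamma=\pi/2$.

The second equation in (4.6) gives $(-1)^j(z_n-z_{n+1})\ge\varepsilon\lambda_n/2$. Since $|z_n|\le1$, we get $\sum_{n_1}^{n_2}\lambda_n\le4/\varepsilon$. The first equation and (4.7) now give
$$\frac{b_j^2}2\le r_{n_1}^2-r_{n_2+1}^2=\sum_{n=n_1}^{n_2}\lambda_n^2\le\frac{4\rho e^{3\pi}}\varepsilon\,b_j^3.$$
This is false for large $j$, because $b_j\to0$. Hence the orbit does not converge. □

**Remark 4.1** Finite dimension is needed in Theorem 4.2. Even for $\eta(x,y)=x-y$, a bounded proximal sequence in a Hilbert space may fail to converge in norm [17]. The potential in Assumption 2.1(iii) cannot be replaced by monotonicity of $B$. For $\eta(x,y)=x-y$, $\varphi=0$ and $B$ the rotation of $R^2$ through a right angle, $\mathrm{Sol}=\{0\}$, but every nonzero exact orbit of (3.1) is unbounded.

**Remark 4.2** The proof of Theorem 4.1 gives no explicit constants. We have not treated the additional nonexpansive mapping, the relaxation parameters or the summable absolute errors of [1]. We also leave open whether continuity of η alone, in place of regularity, ensures convergence for $d\ge3$.
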